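\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{goal}[theorem]{Goal}

\newcommand{\mic}{\mathrm{MIC}}
\newcommand{\micstar}{\mathrm{MIC}_*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bias}{\mathrm{bias}}

\title{Upward Bias of the Maximal Information Coefficient Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximal Information Coefficient (MIC) of $n$ points is a maximum over all grids with at most $B$ cells, so it tends to exceed its population value $\micstar$. We ask by how much, and whether independent variables are the worst case. We prove that the largest upward bias over all joint distributions has order $(B/n)\log(n/B)+B^{1/4}/(\sqrt n\log B)$. For $B=n^\alpha$, independence is asymptotically the worst case, leading constant included, if and only if $\alpha\ge 2/3$. For a fixed regular distribution and $\alpha\ge 1/2$, we also find the exact first-order error, which rules out $\sqrt n$-consistency.
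\end{abstract}

\section{Introduction}

Reshef et al.~\cite{reshef2011} proposed scoring the dependence in a dataset $D_n$ of $n$ points by searching all grids with at most $B=B(n)$ cells for the largest normalized mutual information. The resulting statistic is MIC, and the recommended setting is $B=n^{0.6}$. Its population counterpart $\micstar$ was defined in \cite{reshef16}. Lazarsfeld and Johnson~\cite{lj21} repaired the consistency argument of that paper. They showed that for $B=O(n^\alpha)$ with $\alpha<1/2$, the entries of the sample characteristic matrix have error $O(n^{-u})$, for some positive $u<1/2-\alpha$.

A search over so many grids inflates the score. The bias has been studied by simulation \cite{reshef16}, and Romano et al.~\cite{romano16} adjust for it by subtracting the mean of MIC under independence and rescaling. This raises a question that does not seem to have been asked: \emph{how far can MIC overstate $\micstar$, and is pure noise the distribution that misleads it most?} Only overstatement admits a distribution-free bound. Indeed, if $X$ is uniform on $[0,1]$ and $Y=mX \bmod 1$, then $\micstar=1$, while the ranks of $D_n$ converge in law to those of an independent sample as $m\to\infty$.

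The answer involves two quantities,
\begin{equation}
a_n=\frac{B}{4n}\log_2\frac nB
\qquad\text{and}\qquad
b_n=\frac{B^{1/4}}{\sqrt n\,\log B}.
\label{eq:rates}
\end{equation}
Whenever $B\to\infty$ and $B=o(n)$, we prove that the bias of \emph{every} joint distribution is at most $(1+o(1))a_n+O(b_n)$. Independent continuous variables have bias $(1+o(1))a_n$, and an explicit dependent pair has bias $\Omega(b_n)$ (Theorem~\ref{thm:main}). For $B=n^\alpha$ the optimal exponent is therefore $\min\{1-\alpha,\ 1/2-\alpha/4\}$, and independence is the worst case exactly when $\alpha\ge 2/3$. The recommended $\alpha=0.6$ lies below this threshold. The exponent $1/2$ of \cite{lj21} also marks a real change in behavior. For a fixed regular distribution, such as a correlated bivariate normal, MIC overshoots by $O_P(n^{-1/2})$ if and only if $\alpha<1/2$ (Theorem~\ref{thm:fixed}).

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:lower} exhibits the two mechanisms behind \eqref{eq:rates}, and Section~\ref{sec:upper} proves the matching upper bound and the two theorems.

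\section{Preliminaries}
\label{sec:prelims}

Our notation is close to that of \cite{reshef16,lj21}. Logarithms are natural unless marked. The dataset $D_n$ consists of iid copies $(X_i,Y_i)$ of a pair $(X,Y)$ of real random variables. We write $Pf=\E f(X,Y)$ and $P_nf=\frac1n\sum_i f(X_i,Y_i)$.

A $k\times\ell$ grid $G=(R,Q)$ consists of a partition $R$ of the $y$-axis into $k$ intervals (rows) and a partition $Q$ of the $x$-axis into $\ell$ intervals (columns). Empty intervals are allowed. Inside an entropy or a mutual information, $R$ stands for the row $R(Y)$ containing $Y$, and $Q$ for the column containing $X$. For $k,\ell\ge2$, the population and sample characteristic matrices have entries
\[
M_{k,\ell}=\sup_{G:\,k\times\ell}\frac{I((X,Y)|_G)}{\log\min\{k,\ell\}},
\qquad
\widehat M_{k,\ell}=\max_{G:\,k\times\ell}\frac{I(D_n|_G)}{\log\min\{k,\ell\}},
\]
where $|_G$ denotes the distribution induced on the cells. Then $\micstar=\sup_{k,\ell}M_{k,\ell}$ and $\mic=\max_{k\ell\le B}\widehat M_{k,\ell}$, and we define
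\[
\bias_n(X,Y)=\E[\mic]-\micstar .
\]
We use the boundary characterization of $\micstar$ from \cite{reshef16}:
\begin{equation}
\micstar=\sup_{k\ge2}\mu_k,
\qquad\text{where}\qquad
\mu_k=\frac{1}{\log k}\max\Big\{\sup_{|R|=k}I(X;R),\ \sup_{|Q|=k}I(Q;Y)\Big\}.
\label{eq:boundary}
\end{equation}

Throughout, $B=B(n)$ is an integer sequence with $B\to\infty$ and $B=o(n)$, we set $L=\log(n/B)$, and $n$ is sufficiently large. Asymptotic notation is uniform over $(X,Y)$, except in Proposition~\ref{prop:thin} and Theorem~\ref{thm:fixed}, where the distribution is fixed.

All of our bounds start from one identity. Given a grid $G=(R,Q)$, let $Z_i=R(Y_i)$, and let $p$ and $\hat p$ be the true and empirical PMFs of the row. Since empirical frequencies maximize the likelihood,
\begin{equation}
I(D_n|_G)=\max_\theta\ \frac1n\sum_{i=1}^n\log\frac{\theta_i(Z_i)}{p(Z_i)}\;-\;\KL(\hat p\,\|\,p).
\label{eq:ml}
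\end{equation}
Here $\theta$ assigns to each point a PMF $\theta_i$ on the rows, and points in the same column must receive the same PMF. We also recall that on an alphabet of size $k$, comparison with the $\chi^2$ divergence gives $\E\,\KL(\hat p\,\|\,p)\le k/n$.

\section{Two Sources of Bias}
\label{sec:lower}

MIC can gain from chance along either axis of a grid. On the axis with fewer parts, it can choose among many partitions that are tied in the population. On the axis with more parts, it can isolate short runs of points. These effects produce $b_n$ and $a_n$, respectively.

\paragraph*{Tied Row Partitions}

We construct a distribution for which $\micstar$ is attained by $2^{\Omega(\sqrt B)}$ different grids, each with at most $B$ cells.

\begin{proposition}
\label{prop:ties}
For each large $n$ there is a finitely supported pair $(X,Y)$ with $\bias_n(X,Y)=\Omega(b_n)$.
\end{proposition}

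\begin{proof}
Let $K=\lfloor\sqrt{B/156}\rfloor$ and $\rho=1/1000$. Let $Y$ take values in $\{1,\dots,4K\}$ with probabilities proportional to the weights
\[
5,1,5,1,\ 5,1,5,1,\ \dots,\ 5,1,5,1,
\]
so that weight $1$ means probability $1/(12K)$. Call the multiples of $4$ \emph{walls} and the sets $\{4u-3,4u-2,4u-1\}$ \emph{triples}. Let $V$ be the indicator that $Y$ is a wall, and put $h=H(V)>1/4$. Let $\zeta$ be Bernoulli with mean $\rho$ and let $U$ be uniform on $\{1,\dots,24K\}$, with $Y,\zeta,U$ independent. Define
\[
X=\begin{cases}Y&\text{if }\zeta=1,\\ 4K+2U-V&\text{if }\zeta=0.\end{cases}
\]
Then $X$ takes $52K$ values and determines $\zeta$, and every row partition $R$ satisfies
\begin{equation}
I(X;R)=\rho H(R)+(1-\rho)I(V;R).
\label{eq:example}
\end{equation}

Call $R$ \emph{balanced} if every wall is a row by itself and every triple is split into exactly two rows. There are $2^K$ balanced partitions. Each has $3K$ rows, and all have the same value of $I(X;R)$. We first show that they attain $\micstar$.

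\medskip\noindent\textbf{An optimal partition has many rows}:
Let $\mu$ be the maximum of $I(X;R)/\log|R|$, and let $R$ be a maximizer with $k$ nonempty rows, so $2\le k\le4K$. A balanced partition has entropy at least $\log K$ and determines $V$. Hence
\begin{equation}
\mu\log(3K)\ \ge\ \rho\log K+(1-\rho)h\ \ge\ \rho\log(3K)+0.9h.
\label{eq:mu-lower}
\end{equation}

The information $I(V;R)$ is a sum over rows $J$ of the terms $\Pr[J]\,\KL(P_{V\mid J}\,\|\,P_V)$, and splitting a row cannot decrease this sum. Any row can be split into groups of four consecutive values, which contribute $0$, and at most three singletons with distinct residues mod $4$, which together contribute at most $h/K$. So $I(V;R)\le h\min\{1,k/K\}$, and \eqref{eq:example} gives
\[
\mu\le\rho+\frac{h\min\{1,k/K\}}{\log k}.
\]
Comparing with \eqref{eq:mu-lower} yields $k/\log k\ge0.9K/\log(3K)$. For large $K$ this forces $k\ge K/2$, and therefore $\rho\le\mu\le\rho+o(1)$.

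\medskip\noindent\textbf{An optimal partition is balanced}:
By optimality, adding a cut to $R$ raises $I(X;R)$ by at most $\mu\log\frac{k+1}{k}\le\mu/k$. Likewise, deleting a cut lowers it by at least $\mu\log\frac{k}{k-1}\ge\mu/k$.

Suppose some row $J$ contains both a wall and a non-wall. If $J$ has $w$ walls, its other values have total weight between $5w$ and $22w$. So neither value of $V$ has conditional probability above $22/23$ on $J$. Cutting off the first value of $J$ then raises $I(V;R)$ by at least $\frac1{12K}\log\frac{23}{22}\ge\frac1{276K}$. This is impossible, because $(1-\rho)/(276K)>2\mu/K\ge\mu/k$. Thus every wall is a row by itself, and $2K\le k\le4K$.

If a triple were a single row, splitting it would raise $I(X;R)$ by
\[
\rho\,\frac{11\log11-6\log6-5\log5}{12K}>\frac{0.6\rho}{K}>\frac{\mu}{2K}\ge\frac\mu k .
\]
If a triple were split into three rows, merging two of them would lower $I(X;R)$ by only
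\[
\rho\,\frac{6\log6-5\log5}{12K}<\frac{\rho}{4K}\le\frac\mu k .
\]
Both are impossible, so $R$ is balanced.

\medskip\noindent\textbf{Column partitions do no better}:
Let $Q$ have $\ell\ge2$ columns. Given $\zeta=0$ and $U$, the variable $X$ takes two adjacent values, and $Q$ separates fewer than $\ell$ of these $24K$ pairs. Since $(\zeta,U)$ is independent of $Y$,
\[
I(Q;Y)\le I(Q;Y\mid\zeta,U)\le\rho\log\ell+\frac{h\ell}{24K}.
\]
For $\ell\le12K$, this and \eqref{eq:mu-lower} give $I(Q;Y)/\log\ell\le\rho+h/(2\log(12K))\le\mu$. For $\ell>12K$, we use the first inequality of \eqref{eq:mu-lower}:
\[
I(Q;Y)\le I(X;Y)\le\rho\log(4K)+(1-\rho)h\le\mu\log(3K)+\rho\log4\le\mu\log\ell .
\]
By \eqref{eq:boundary}, we conclude that $\micstar=\mu$.

\medskip\noindent\textbf{The sample breaks the ties}:
Pair each balanced $R$ with one column per value of $X$. This grid has $156K^2\le B$ cells. Let
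\[
\imath_R(x,y)=\log\frac{\Pr[Y\in R(y)\mid X=x]}{\Pr[Y\in R(y)]},
\]
so that $P\imath_R=\mu\log(3K)$. In \eqref{eq:ml}, take $\theta_i$ to be the true conditional PMF of the row given $X_i$. For every $R$, the divergence term is at most the divergence between the empirical and true laws of $Y$. Hence
\[
\log(3K)\,\E[\mic]\ \ge\ \E\max_{R\text{ balanced}}P_n\imath_R-\frac{4K}{n}.
\]

At points with $\zeta=0$, the value of $\imath_R$ depends on $V$ but not on the balanced partition $R$. At points with $\zeta=1$, it equals $-\log\Pr[Y\in R(y)]$. Let $N_y$ count the sample points equal to $(y,y)$. Moving the cut inside the $u$th triple changes $P_n\imath_R$ by $\pm\frac1n\log(6/5)(N_{4u-3}-N_{4u-1})$, regardless of the other cuts. Therefore
\[
\E\max_{R\text{ balanced}}P_n\imath_R=\mu\log(3K)+\frac{\log(6/5)}{2n}\sum_{u=1}^K\E|N_{4u-3}-N_{4u-1}|.
\]
Each difference is a sum of $n$ iid centered variables in $\{0,\pm1\}$. It has variance $\sigma^2=5\rho n/(6K)\ge1$ and fourth moment at most $3\sigma^4+\sigma^2\le4\sigma^4$. By H\"older's inequality its mean absolute value is at least $\sigma/2$, and so
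\[
\bias_n(X,Y)\ \ge\ \frac{\Omega(\sqrt{K/n})-4K/n}{\log(3K)}\ =\ \Omega(b_n).\qedhere
\]
\end{proof}

\paragraph*{Thin Columns}

The second effect comes from the long runs present in any random sequence, as in the law of Erd\H{o}s and R\'enyi~\cite{er70}. Two cuts around such a run gain about $L$ in log-likelihood.

\begin{proposition}
\label{prop:thin}
Fix a pair $(X,Y)$ with $X$ uniform on $[0,1]$, and a partition $R$ with $k\ge2$ rows. Suppose that the functions $\eta_j(x)=\Pr[R(Y)=j\mid X=x]$ have bounded variation, and that $0<\eta_1<1$ almost everywhere. Suppose also that $B=\Omega(\sqrt n)$ or that $X$ and $Y$ are independent. Then for $\ell=\lfloor B/k\rfloor$,
\[
\widehat M_{k,\ell}\,\log k\ \ge\ I(X;R)+(1-o_P(1))\frac{BL}{2kn}.
\]
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1/2$. Let $Q_0$ be the equipartition of $[0,1]$ into $m=\lceil\epsilon\ell\rceil$ columns, and let $\bar\eta_j(x)$ be the average of $\eta_j$ over the column containing $x$. The function $\eta_1$ has an interior continuity point at which its value lies in $(0,1)$. So there are $\beta>0$ and an interval $J$ around this point such that, for all large $n$, both $\eta_1$ and $\bar\eta_1$ lie in $[e^{-\beta},e^{-(1-\epsilon)\beta}]$ on $J$.

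Sort the points with $X_i\in J$ by $X_i$, and group them into consecutive blocks of $r=\lfloor(1-\epsilon)L/\beta\rfloor$ points. With probability $1-o(1)$ there are $\Omega(n/L)$ blocks. Given the $X_i$, each block independently lies entirely in row $1$ with probability at least $e^{-\beta r}\ge(B/n)^{1-\epsilon}$. The expected number of such blocks is $\Omega(Be^{\epsilon L}/L)=\omega(B)$. By Chebyshev's inequality, there are at least $\ell$ of them with probability $1-o(1)$.

Refine $Q_0$ by cutting on both sides of $\lfloor(\ell-m)/2\rfloor$ of these blocks, which leaves at most $\ell$ columns. In \eqref{eq:ml}, let $\theta_i$ be the point mass on row $1$ inside the chosen blocks, and let $\theta_i(j)=\bar\eta_j(X_i)$ elsewhere. Relative to $\bar\eta$, each chosen block adds at least $(1-\epsilon)\beta r$ to the log-likelihood. Thus
\[
\widehat M_{k,\ell}\,\log k\ \ge\ \frac1n\sum_{i}\log\frac{\bar\eta_{Z_i}(X_i)}{p(Z_i)}+\big((1-\epsilon)^3-o(1)\big)\frac{\ell L}{2n}-O_P(1/n).
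\]

Under independence, the first term on the right is $0=I(X;R)$. Otherwise it is $I(Q_0;R)+O_P(n^{-1/2})$, because the second moment of a summand is bounded in terms of $k$. On each column of $Q_0$, the variance of $\eta_j$ is at most $\bar\eta_j$ times the oscillation of $\eta_j$. These oscillations sum to at most the total variation of $\eta_j$, so
\[
I(X;R)-I(Q_0;R)\le\sum_j\E\,\frac{(\eta_j(X)-\bar\eta_j(X))^2}{\bar\eta_j(X)}=O(1/m).
\]
When $B=\Omega(\sqrt n)$, both $1/m$ and $n^{-1/2}$ are $o(BL/n)$. The claim follows because $\epsilon$ is arbitrary.
\end{proof}

\section{Distribution-Free Upper Bound}
\label{sec:upper}

We now show that no distribution has more bias than these two effects can produce.

\subsection{Overview of Argument}

\begin{goal}
\label{goal}
With no assumption on $(X,Y)$, bound the expected maximum of $(\widehat M_{k,\ell}-\mu_{\min\{k,\ell\}})_+$ over $k\ell\le B$ by $(1+o(1))a_n+O(b_n)$.
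\end{goal}

The argument of \cite{lj21} compares $D_n|_G$ with $(X,Y)|_G$ in total variation. For a table with $B$ equally likely cells, this distance already has order $\sqrt{B/n}$, which is much larger than $a_n+b_n$. We instead compare $I(D_n|_G)$ with the larger quantity $I(X;R)$. The choice of columns then enters only through a likelihood ratio against the true distribution.

\subsubsection{Reduction of Goal~\ref{goal} to Two Lemmas}

The first lemma controls the choice of columns. Let $Z_1,\dots,Z_n$ be independent variables in $\{1,\dots,k\}$ with \emph{arbitrary} PMFs $\eta_1,\dots,\eta_n$. A set of cuts $T\subseteq\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into segments, where the cut $\tau$ separates $\tau$ from $\tau+1$. For a sequence of PMFs $\theta=(\theta_1,\dots,\theta_n)$, define
\[
\Lambda(\theta)=\sum_{i=1}^n\log\frac{\theta_i(Z_i)}{\eta_i(Z_i)},
\qquad
W(T)=\max\{\Lambda(\theta):\theta\text{ is constant on each segment of }T\}.
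\]

\begin{lemma}
\label{lemma:columns}
Let $k,\ell\ge2$ with $k\ell\le B$, and let $0\le t\le BL$. For all $\eta_1,\dots,\eta_n$, with probability at least $1-2e^{-t}$,
\[
\max_{|T|<\ell}W(T)\ \le\ \frac{\ell L}{2}+O(B\sqrt L)+2t .
\]
\end{lemma}

The second lemma controls the choice of rows. Let $N$ be the power of two in $[n^3,2n^3)$. Let $\mathcal R_k$ be the set of partitions of $(0,1]$ into at most $k$ intervals $(a,b]$ whose endpoints are multiples of $1/N$.

\begin{lemma}
\label{lemma:rows}
Let $(X,U)$ be any pair with $U$ uniform on $(0,1]$, and let $P$ and $P_n$ refer to this pair. Put $f_R(x,u)=-\log\Pr[U\in R(u)\mid X=x]$. Then for $2\le k\le\sqrt n$,
\[
\E\max_{R\in\mathcal R_k}|(P_n-P)f_R|=O\big(\sqrt{k/n}\big).
\]
\end{lemma}

The implied constants in both lemmas are absolute. We postpone their proofs and first derive Goal~\ref{goal} in the following more precise form.

\begin{corollary}
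\label{cor:entries}
For every $(X,Y)$ there are random variables $S_k\ge0$ such that, with probability $1-O(1/n)$,
\begin{equation}
\max\{\widehat M_{k,\ell},\widehat M_{\ell,k}\}\ \le\ \mu_k+\frac{BL}{2nk\log k}+\frac{S_k}{\log k}+o(a_n)
\label{eq:entries}
\end{equation}
for all $2\le k\le\ell$ with $k\ell\le B$. The $o(a_n)$ term is deterministic and does not depend on $k$ or $\ell$. Moreover,
\[
\E S_k=O\big(\sqrt{k/n}\big),\qquad \E\max_{2\le k\le\sqrt B}\frac{S_k}{\log k}=O(b_n),
\]
and $S_k=0$ when $X$ and $Y$ are independent.
\end{corollary}

\begin{proof}
We treat $\widehat M_{k,\ell}$. The transposed entries are handled symmetrically, and we then take the larger of the two versions of $S_k$.

Let $F$ be the distribution function of $Y$, and let $\xi$ be uniform on $(0,1)$ and independent of $(X,Y)$. The distributional transform $U=F(Y-)+\xi\,(F(Y)-F(Y-))$ is uniform \cite{rus09}. Given $\xi$, it is a nondecreasing function of $Y$. Hence every $R\in\mathcal R_k$ satisfies
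\begin{equation}
I(X;R(U))\le I(X;R(U)\mid\xi)\le\mu_k\log k .
\label{eq:transform}
\end{equation}
Define $U_i$ from $Y_i$ in the same way, using independent $\xi_i$. With probability at least $1-1/n$, no two $U_i$ lie in the same interval $((j-1)/N,j/N]$. On this event, every division of the sample into $k$ rows is induced by some $R\in\mathcal R_k$ applied to the $U_i$.

Fix $R\in\mathcal R_k$, condition on the $X_i$, and relabel the points so that $X_1\le\dots\le X_n$. The variables $Z_i=R(U_i)$ are then independent, and $\eta_i$ is the conditional PMF of $R(U)$ given $X=X_i$. Let $g_R(u)$ be minus the logarithm of the length of the interval $R(u)$. By \eqref{eq:ml}, every grid with rows $R$ and $\ell$ columns satisfies
\begin{equation}
I(D_n|_G)\ \le\ P_n(g_R-f_R)+\frac1n\max_{|T|<\ell}W(T).
\label{eq:split}
\end{equation}

For the second term, apply Lemma~\ref{lemma:columns} with $\ell=\lfloor B/k\rfloor$ and $t=(\sqrt B+1)\log N$. Note that $t=O(\sqrt B(L+\log B))=o(BL)$. There are at most $\sqrt B\,N^{\sqrt B}$ pairs $(k,R)$. By a union bound, with probability $1-O(1/n)$ the second term is at most $BL/(2kn)+o(a_n)$ for all of them.

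For the first term, define $S_k=\max_{R\in\mathcal R_k}|(P_n-P)(g_R-f_R)|$. Since $P(g_R-f_R)=I(X;R(U))$, inequalities \eqref{eq:transform} and \eqref{eq:split} give \eqref{eq:entries}. The function $g_R$ is the special case of $f_R$ in which $X$ is constant, so Lemma~\ref{lemma:rows} gives $\E S_k=O(\sqrt{k/n})$. As $S_k$ is nondecreasing in $k$,
\[
\E\max_{2\le k\le\sqrt B}\frac{S_k}{\log k}\le\sum_{j\ge1,\ 2^j\le\sqrt B}\frac{\E S_{2^{j+1}}}{j\log2}=O(b_n).
\]
Finally, $f_R=g_R$ under independence.
\end{proof}

Combining the corollary with Section~\ref{sec:lower} answers our question.

\begin{theorem}
\label{thm:main}
Let $B\to\infty$ with $B=o(n)$, and let $a_n,b_n$ be as in \eqref{eq:rates}.
\begin{enumerate}
\item Uniformly over all joint distributions, $\E(\mic-\micstar)_+\le(1+o(1))a_n+O(b_n)$.
\item If $X$ and $Y$ are independent with continuous distributions, then $\bias_n(X,Y)=(1+o(1))a_n$.
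\item The worst-case bias is $\sup_{(X,Y)}\bias_n(X,Y)=\Theta(a_n+b_n)$.
\end{enumerate}
In particular, for $B=\lfloor n^\alpha\rfloor$, the ratio of the worst-case bias to the bias in part 2 is
\[
1+o(1)\quad\text{if }\tfrac23\le\alpha<1,
\qquad\qquad
\Theta\!\left(\frac{n^{(2-3\alpha)/4}}{\log^2n}\right)\quad\text{if }0<\alpha<\tfrac23 .
\]
\end{theorem}

\begin{proof}
In \eqref{eq:entries} we have $\mu_k\le\micstar$ and $BL/(2nk\log k)\le a_n$. Since $\mic\le1$, the event on which \eqref{eq:entries} fails contributes $O(1/n)=o(a_n)$ to the expectation. This proves part 1. It also proves the upper bound in part 2, where $S_k=0$.

For the lower bound in part 2, we may take both marginals to be uniform, because MIC depends only on ranks. Proposition~\ref{prop:thin} with the median split gives $\mic\ge(1-o_P(1))a_n$, and this suffices because $\mic\ge0$.

Part 3 follows from parts 1 and 2 and Proposition~\ref{prop:ties}. For the last claim, $b_n/a_n=\Theta(n^{(2-3\alpha)/4}/\log^2n)$, which tends to $0$ if $\alpha\ge2/3$ and to $\infty$ otherwise.
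\end{proof}

Part 1 has two immediate consequences. First, it gives a distribution-free lower confidence bound. Changing one point changes MIC by $O(\log n/n)$ \cite{lja22}. So for $B=\lfloor n^\alpha\rfloor$, McDiarmid's inequality \cite{mcd89} with deviation $b_n$ shows that
\[
\micstar\ \ge\ \mic-(1+o(1))a_n-O(b_n)
\]
with probability $1-\exp(-\Omega(n^{\alpha/2}/\log^4n))$. Second, $I(D_n|_G)\to I((X,Y)|_G)$ almost surely for each fixed grid, so $\liminf\mic\ge\micstar$. Part 1 therefore implies consistency for every $0<\alpha<1$, including the range left open in \cite{lj21}.

We next hold the distribution fixed. Call a dependent pair $(X,Y)$ \emph{regular} if:
\begin{itemize}
\item it has a density that is positive on a (possibly unbounded) open rectangle and zero elsewhere;
\item $I(X;Y)<\infty$;
\item each of the functions $x\mapsto\Pr[Y\le y\mid X=x]$ and $y\mapsto\Pr[X\le x\mid Y=y]$ has bounded variation.
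\end{itemize}
Every nondegenerate correlated bivariate normal is regular. For a regular pair, $\mu_k\le I(X;Y)/\log k\to0$ while $\micstar>0$. So there is a smallest integer $\kappa\ge2$ with $\mu_\kappa=\micstar$. For $\alpha\ge1/2$, the first-order error of MIC depends on the distribution only through this integer.

\begin{theorem}
\label{thm:fixed}
Let $(X,Y)$ be regular and let $B=\lfloor n^\alpha\rfloor$. If $0<\alpha<1/2$, then $(\mic-\micstar)_+=O_P(n^{-1/2})$. If $1/2\le\alpha<1$, then
\[
\mic-\micstar=(1+o_P(1))\,\frac{1-\alpha}{2\kappa\log\kappa}\cdot\frac{\log n}{n^{1-\alpha}},
\]
and hence $\sqrt n\,(\mic-\micstar)\to\infty$ in probability.
\end{theorem}

\begin{proof}
Only finitely many $k$ have $\mu_k=\micstar$, and the remaining $\mu_k$ are bounded away from $\micstar$. The error terms in \eqref{eq:entries} tend to $0$ in probability, uniformly in $k$. So with probability $1-o(1)$, only these finitely many $k$ give entries above $\micstar$. Each of them has $k\ge\kappa$ and $S_k=O_P(n^{-1/2})$. Hence
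\[
\mic-\micstar\le(1+o(1))\frac{BL}{2n\kappa\log\kappa}+O_P(n^{-1/2}),
\]
which gives the upper bound in both cases.

For the lower bound, transform both marginals to be uniform. By symmetry, assume that $\mu_\kappa\log\kappa=\sup_{|R|=\kappa}I(X;R)$. Moving a cut by $\delta$ changes the conditional row probabilities by at most $\delta$ in mean. So $I(X;R)$ is continuous in the cut positions, and the supremum is attained. A maximizer has at least two rows of positive mass, and we label one of them as row $1$. Regularity then supplies the hypotheses of Proposition~\ref{prop:thin}, which gives the matching lower bound when $\alpha\ge1/2$.
\end{proof}

The rest of the section proves the two lemmas.

\subsection{Lemma~\ref{lemma:columns} Proof: A Fixed Set of Cuts}

We begin by showing that for every fixed $T$ and $0<\lambda<1$,
\begin{equation}
\E\,e^{\lambda W(T)}\le(1-\lambda)^{-k(|T|+1)}.
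\label{eq:mgf}
\end{equation}
For identically distributed variables, this follows from a theorem of Agrawal.

\begin{proposition}[{\cite[Theorem I.3]{agrawal20}}]
\label{prop:agrawal}
Let $\hat p$ be the empirical PMF of $m$ iid draws from a PMF $p$ on $k$ letters. Then $\E\exp(\lambda m\KL(\hat p\,\|\,p))\le(1-\lambda)^{-(k-1)}$ for $0\le\lambda<1$.
\end{proposition}

The contributions of different segments to $W(T)$ are independent, so it is enough to treat a single segment $\{1,\dots,m\}$. Let $\bar\eta$ be the average of $\eta_1,\dots,\eta_m$, and discard any letter with $\bar\eta(z)=0$. For the vector of letter counts $c=(c_z)$, define
\[
\Phi(c)=\exp\big(\lambda m\KL(c/m\,\|\,\bar\eta)\big)=\prod_z\psi_z(c_z),
\qquad \psi_z(j)=\Big(\frac{j}{m\bar\eta(z)}\Big)^{\lambda j}.
\]
Write $\E_{\bar\eta}$ for expectation when the $Z_i$ are iid from $\bar\eta$. We claim that $\E\Phi\le\E_{\bar\eta}\Phi$, and prove this by averaging in the manner of Hoeffding~\cite{hoeffding56}.

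Replace two PMFs $\eta_i,\eta_j$ by their average, and put $\delta=\eta_i-\eta_j$. Given the counts $c'$ of the other $m-2$ variables, the mean of $\Phi$ changes by
\[
\frac14\sum_{z,z'}\delta(z)\delta(z')\,\Phi(c'+e_z+e_{z'}),
\]
where $e_z$ denotes a unit vector. Let $r_z=\psi_z(c'_z+1)/\psi_z(c'_z)$. Up to a positive factor, the matrix in this sum has off-diagonal entries $r_zr_{z'}$. Its diagonal entries are at least $r_z^2$, because $\psi_z$ is log-convex. The matrix is thus positive semidefinite, so averaging cannot decrease the mean of $\Phi$. Among the sequences with average $\bar\eta$ that maximize this mean, one that minimizes $\sum_i\|\eta_i\|^2$ must therefore be constant. This proves the claim.

Now let $\Xi=\prod_i\bar\eta(Z_i)/\eta_i(Z_i)$. The contribution $W$ of the segment satisfies $e^{\lambda W}=\Phi\,\Xi^\lambda=(\Phi\,\Xi)^\lambda\Phi^{1-\lambda}$. A change of measure gives $\E[\Phi\,\Xi]\le\E_{\bar\eta}\Phi$. By H\"older's inequality, the claim, and Proposition~\ref{prop:agrawal},
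\[
\E\,e^{\lambda W}\le(\E[\Phi\,\Xi])^\lambda(\E\Phi)^{1-\lambda}\le\E_{\bar\eta}\Phi\le(1-\lambda)^{-k}.
\]
Multiplying over the segments gives \eqref{eq:mgf}.

\subsection{Lemma~\ref{lemma:columns} Proof: All Sets of Cuts}

A direct union bound over $T$, of the kind standard in model selection \cite{bbm99}, costs about $L$ per cut. We need $L/2$ per cut. It is known from the theory of scan statistics that the two ends of a short interval together cost only one logarithm \cite{adh05,vflr23}. We show that this saving holds for all cuts at once and for arbitrary $\eta$. To do so, we localize in Hellinger distance as in \cite{ws95}, and then round each cut at a scale set by its nearest neighbor.

\subsubsection*{Localization}

Write $\|\sqrt\theta-\sqrt\eta\|^2=\sum_{i,z}(\sqrt{\theta_i(z)}-\sqrt{\eta_i(z)})^2$, and set $A=8BL$. The maximum defining $W(T)$ is attained by the empirical PMFs of the segments. Let $\mathcal P$ be the set of all sequences that can arise in this way with at most $3\ell$ segments. Each is determined by a $k\times3\ell$ table of counts with total $n$, so for large $n$,
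\[
|\mathcal P|\le\binom{n+3B}{3B}\le e^{3BL}.
\]
For each fixed $\theta$,
\[
\E\,e^{\Lambda(\theta)/2}=\prod_i\sum_z\sqrt{\theta_i(z)\eta_i(z)}\le e^{-\|\sqrt\theta-\sqrt\eta\|^2/2}.
\]
By Markov's inequality and a union bound, the following holds with probability at least $1-e^{-BL}\ge1-e^{-t}$:
\begin{equation}
\Lambda(\theta)+\|\sqrt\theta-\sqrt\eta\|^2\le A\qquad\text{for all }\theta\in\mathcal P.
\label{eq:local}
\end{equation}

Suppose that no sequence with at most $\ell$ constant pieces has $\|\sqrt\theta-\sqrt\eta\|^2\le A$. Then \eqref{eq:local} gives $W(T)<0$ for all $|T|<\ell$, and the lemma holds. Otherwise, fix such a sequence $\theta^0$, and let $T_0$ be its set of cuts. This choice depends on $\eta$ but not on the data.

\subsubsection*{Rounding the cuts}

Let $s=\lceil\sqrt L\rceil\ge2$, and consider any $T$ with $|T|<\ell$. Call the elements of $T\setminus T_0$ \emph{free}. For a free cut $\tau$, let $d_\tau$ be its distance to the nearest other point of $T\cup T_0\cup\{0,n\}$, and set
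\[
\nu_\tau=\lfloor\log_2d_\tau\rfloor,\qquad w_\tau=2^{\max\{\nu_\tau-s,\,0\}}.
\]
Round $\tau$ down and up to multiples $\tau^-\le\tau\le\tau^+$ of $w_\tau$. Call $(\tau^-,\tau^+]$ the \emph{window} of $\tau$. The window is empty when $w_\tau=1$, so in all cases
\begin{equation}
\tau^+-\tau^-\le2^{-s}d_\tau .
\label{eq:window}
\end{equation}
In particular, the windows are disjoint. Define
\[
T'=T_0\cup\{\tau^-,\tau^+:\tau\text{ free}\},
\]
which has at most $3\ell$ segments. Let $\mathcal T$ be the deterministic family of all sets $T'$ obtained in this way.

\subsubsection*{Bound on $|\mathcal T|$}

Let each free cut point to its nearest neighbor in $T\cup T_0\cup\{0,n\}$, choosing the left one in a tie. If $\tau$ points to a free cut $\sigma$, then $d_\sigma\le d_\tau$. Following the pointers leads either to a point that is not free, or to two free cuts that point to each other. Call the left member of each such pair a \emph{root}. There are at most $\ell/2$ roots. The following data determine $T'$.

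\begin{enumerate}
\item \emph{The order of the free cuts among the points of $T_0$, and the direction of each pointer.} This is a word of length less than $2\ell$ over three letters, so there are at most $3^{2\ell}$ choices.

\item \emph{The numbers $\nu_\tau$.} Since $\sum_\tau d_\tau\le n$ and $\ell\le n/e$, concavity gives $\sum_\tau\nu_\tau\le\ell\log_2(n/\ell)$. So there are at most $\big(e+e\log_2(n/\ell)\big)^\ell$ choices.

\item \emph{The exact positions of the roots.} There are at most $\sum_{j\le\ell/2}\binom nj\le(2en/\ell)^{\ell/2}$ choices.

\item \emph{The pair $(\tau^-,\tau^+)$ for each remaining free cut.} We specify this pair after treating the point $\sigma$ to which $\tau$ points. By then $\sigma$ is known either exactly or to within $d_\sigma\le d_\tau$. So $\tau$ lies within $2d_\tau<2^{\nu_\tau+2}$ of a known point. Since $w_\tau\ge2^{\nu_\tau-s}$, there are at most $2^{s+5}$ choices for the pair.
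\end{enumerate}

We have $\log(n/\ell)=L+\log(B/\ell)$, $\log\log(n/\ell)\le\log L+\log(B/\ell)$, and $\ell\log(B/\ell)\le B$. Therefore
\begin{equation}
\log|\mathcal T|\ \le\ \frac\ell2\log\frac n\ell+O\Big(\ell s+\ell\log\log\frac n\ell\Big)\ =\ \frac{\ell L}{2}+O(B\sqrt L).
\label{eq:count}
\end{equation}

\subsubsection*{Bound on $W(T)-W(T')$}

Assume \eqref{eq:local}, and suppose that $|T|<\ell$ and $W(T)\ge0$. Let $\theta\in\mathcal P$ attain $W(T)$. Then $\|\sqrt\theta-\sqrt\eta\|^2\le A$, and hence $\|\sqrt\theta-\sqrt{\theta^0}\|^2\le4A$.

For a free cut $\tau$, let $p$ and $q$ be the values of $\theta$ on its two sides, and put
\[
\Delta_\tau=\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)}\le2\|\sqrt p-\sqrt q\|^2,
\]
with $0/0=0$. The sequence $\theta^0$ is constant on $(\tau-d_\tau,\tau+d_\tau]$, while $\theta$ equals $p$ on the left half of this range and $q$ on the right half. By the triangle inequality,
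\[
d_\tau\Delta_\tau\le4\sum_{\tau-d_\tau<i\le\tau+d_\tau}\Big\|\sqrt{\theta_i}-\sqrt{\theta_i^0}\Big\|^2 .
\]
Each index $i$ lies in at most two of these ranges. So \eqref{eq:window} gives
\begin{equation}
\sum_{\tau\text{ free}}(\tau^+-\tau^-)\Delta_\tau\le32\cdot2^{-s}A .
\label{eq:jumps}
\end{equation}

Let $\theta'$ equal $(p+q)/2$ on the window of each free cut, and let it equal $\theta$ elsewhere. Then $\theta'$ is constant on the segments of $T'$. Put $\phi_i(z)=(\theta_i(z)-\theta'_i(z))/\theta'_i(z)$. This function is $\pm(p-q)/(p+q)$ inside a window and $0$ outside the windows, and
\begin{equation}
W(T)-W(T')\le\Lambda(\theta)-\Lambda(\theta')=\sum_i\log(1+\phi_i(Z_i))\le\sum_i\phi_i(Z_i).
\label{eq:loss}
\end{equation}

To bound the last sum, we tilt $\theta$ in the direction $\phi$. For $i$ in the window of $\tau$, direct calculation gives
\[
|\phi_i|\le1,\qquad\sum_z\theta_i(z)\phi_i(z)=\frac{\Delta_\tau}{2},\qquad\sum_z\theta_i(z)\phi_i(z)^2\le\Delta_\tau .
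\]
Let $\gamma=s\log2$. Since $e^{\gamma x}\le1+\gamma x+(e^\gamma-1-\gamma)x^2$ for $|x|\le1$, it follows that
\[
\log\sum_z\theta_i(z)e^{\gamma\phi_i(z)}\le e^\gamma\Delta_\tau=2^s\Delta_\tau .
\]
Let $\theta''_i$ be the PMF proportional to $\theta_ie^{\gamma\phi_i}$. The sequence $\theta''$ changes only at cuts of $T$ and at ends of windows, so it has at most $3\ell$ constant pieces. Its likelihood is thus at most that of some element of $\mathcal P$. By \eqref{eq:local} and \eqref{eq:jumps},
\[
A\ \ge\ \Lambda(\theta'')\ \ge\ \Lambda(\theta)+\gamma\sum_i\phi_i(Z_i)-32A .
\]
As $\Lambda(\theta)\ge0$, substituting into \eqref{eq:loss} yields
\begin{equation}
W(T)\le W(T')+33A/\gamma=W(T')+O(B\sqrt L).
\label{eq:rounded}
\end{equation}

\subsubsection*{Final bound on $W(T)$}

Apply \eqref{eq:mgf} with $\lambda=1-1/L$, and take a union bound over $\mathcal T$. By \eqref{eq:count}, with probability at least $1-e^{-t}$,
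\[
\max_{T'\in\mathcal T}W(T')\le\frac{\log|\mathcal T|+3B\log L+t}{1-1/L}\le\frac{\ell L}2+O(B\sqrt L)+2t .
\]
When \eqref{eq:local} also holds, every $T$ with $|T|<\ell$ satisfies either $W(T)<0$ or \eqref{eq:rounded}. This proves Lemma~\ref{lemma:columns}. \qed

\subsection{Lemma~\ref{lemma:rows} Proof}

We use chaining. The main point is that the $L^2$ distance between two functions $f_R$ can be bounded using only the lengths of the rows, whatever the joint law of $(X,U)$. We need the following maximal inequality \cite[Lemma 19.33]{vdv98}. If $\mathcal F$ is a finite class of functions with $\|f\|_{L^2(P)}\le\sigma$ and $\|f\|_\infty\le\beta$, then
\begin{equation}
\E\max_{f\in\mathcal F}|(P_n-P)f|=O\left(\sigma\sqrt{\frac{\log(1+|\mathcal F|)}{n}}+\frac{\beta\log(1+|\mathcal F|)}{n}\right).
\label{eq:maximal}
\end{equation}

\subsubsection*{Bound on $\|f_R-f_{R'}\|_2$}

For an interval $J$ of length $|J|$, let $q_J=\Pr[U\in J\mid X]$, so that $\E q_J=|J|$. Suppose that the partition $S$ refines $R$. Using $\log^2x\le4(\sqrt x-1)$ for $x\ge1$, and then the Cauchy--Schwarz inequality,
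\begin{equation}
\|f_S-f_R\|_2^2=\sum_{J'\subseteq J}\E\Big[q_{J'}\log^2\frac{q_J}{q_{J'}}\Big]
\le4\sum_{J'\subseteq J}\E\big[\sqrt{q_Jq_{J'}}-q_{J'}\big]
\le4\Big(\sum_{J'\subseteq J}\sqrt{|J||J'|}-1\Big).
\label{eq:refine}
\end{equation}
The sums run over $J\in R$ and $J'\in S$. Taking the coarser partition to be trivial shows that $\|f_R\|_2\le2k^{1/4}$ for every $R\in\mathcal R_k$.

For $m=1,2,4,\dots,N$, say that $R,R'\in\mathcal R_k$ are \emph{$m$-equivalent} if their cuts meet the same intervals $((j-1)/m,j/m]$. Let $S$ be the common refinement of two such partitions, and suppose that a row $J\in R$ has $r_J$ cuts of $R'$ in its interior. Each of these cuts is within $1/m$ of a cut of $R$, and hence within $1/m$ of an end of $J$. So after setting aside one piece of $J$, the other $r_J$ pieces have total length at most $2/m$. Thus
\[
\sum_{J'\in S,\ J'\subseteq J}\sqrt{|J||J'|}\le|J|+\sqrt{2|J|r_J/m}.
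\]
Since $\sum_J|J|=1$ and $\sum_Jr_J\le k$, inequality \eqref{eq:refine} gives $\|f_S-f_R\|_2^2\le4\sqrt{2k/m}$. The same bound holds for $R'$, so
\begin{equation}
\|f_R-f_{R'}\|_2\le4(2k/m)^{1/4}\qquad\text{whenever $R$ and $R'$ are $m$-equivalent.}
\label{eq:diameter}
\end{equation}

\subsubsection*{Final bound on $(P_n-P)f_R$}

We first truncate. Let $f^*$ be the function $f_R$ for the equipartition into $N$ rows. Then $0\le f_R\le f^*$ for all $R\in\mathcal R_k$, and $Pe^{f^*}\le N$. Hence $P(f^*-\log(nN))_+\le1/n$. Replacing each $f_R$ by $\bar f_R=\min\{f_R,\log(nN)\}$ therefore changes the expectation in the lemma by at most $2/n$. It does not increase $L^2$ norms or distances.

Let $C_m$ be the number of $m$-equivalence classes. Then $C_m\le\sum_{j<k}\binom mj$, so $\log C_m\le m$ for all $m$, and $\log C_m\le k\log(em/k)$ for $m\ge k$. Choose a representative of each class, and let $R_m$ represent the $m$-class of $R$. Then $R_N=R$, and
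\[
\bar f_R=\bar f_{R_1}+\sum_{m<N}\big(\bar f_{R_{2m}}-\bar f_{R_m}\big),
\]
where $m$ runs over powers of two. As $R$ varies, the first term ranges over at most two functions, so it contributes $O(k^{1/4}/\sqrt n)$. The difference indexed by $m$ ranges over at most $C_{2m}$ functions, each of which obeys \eqref{eq:diameter}. By \eqref{eq:maximal}, the differences contribute at most a constant times
\[
\frac1{\sqrt n}\sum_{m\le k}\Big(\frac km\Big)^{1/4}\sqrt m
\;+\;\frac1{\sqrt n}\sum_{m>k}\Big(\frac km\Big)^{1/4}\sqrt{k\log\frac{2em}{k}}
\;+\;\frac{k\log^3n}{n}.
\]
Both sums over powers of two are $O(\sqrt k)$. The last term is $O(\sqrt{k/n})$ because $k\le\sqrt n$. This proves Lemma~\ref{lemma:rows}. \qed

\section{Conclusion}

Theorem~\ref{thm:main} determines the order of the worst-case upward bias of MIC for every diverging $B=o(n)$. For $B=n^\alpha$ with $\alpha\ge2/3$, it also gives the leading constant. In that range, subtracting the mean under independence removes the upward bias of every distribution to first order. For $\alpha<2/3$, the same subtraction leaves the order of the worst case unchanged. Our upper bounds also apply to any variant that searches a subset of the same grids, such as $\mathrm{MIC}_e$ \cite{reshef16}, while our lower bounds concern the exact statistic.

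These results are asymptotic. We have not optimized the constants in Proposition~\ref{prop:ties}, and its proof applies only at very large $n$. Its distribution also changes with $n$, and Theorem~\ref{thm:fixed} shows that no fixed regular distribution overshoots by order $b_n$ when $\alpha<2/3$. We do not know whether a single singular distribution can do so for infinitely many $n$. The leading constant of the worst-case bias for $\alpha<2/3$ is also open.

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
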